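# Rejection of Periodic Disturbances Acting on Unknown Stable Systems by a Single Linear Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that sinusoidal disturbances of known frequencies can be rejected without a plant model, an identifier, an additive excitation or any information about the plant phase. The controller is linear: it integrates the complex conjugate of the estimated residual through an oscillating gain. One such controller serves every stable, strictly proper, discrete-time plant whose response has full row rank at the disturbance frequencies. Under filtered white noise, its parameters converge almost surely to exact cancellation. The mean-square excess error at time $k$ is $O(\lambda_k/k)$, where $\lambda_k$ may tend to infinity arbitrarily slowly. This is sharp, since no linear controller attains $O(1/k)$ on all these plants. When bounds on the gain and slope of the frequency response are known, constant step sizes give an error energy bound that does not grow with the number of harmonics at fixed spacing and disturbance power.

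## I. Introduction

Rotating machines produce disturbances whose frequencies are known much better than the dynamics through which they must be cancelled. Disk drives, helicopter rotors and fans in ducts are familiar examples. Internal model designs [2] and adaptive feedforward cancellation [3] remove such disturbances, but they need information about the plant. For a stable single-loop plant, it is enough to know the phase to within $90^\circ$ at each disturbance frequency [4].

Methods for unknown phase fall mainly into two groups. The first estimates the frequency response online. Examples are adaptive harmonic steady-state control [5] and the algorithm of Pigg and Bodson [6], which is analyzed through an averaged model. Kamaldar and Hoagg [7] avoid external excitation and prove convergence for single-loop plants, assuming that steady state is reached between updates. The second group switches among candidate models or gains [8], [9]. The controllers in both groups are nonlinear.

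Shahsavari, Pan and Horowitz [1] proposed a scheme of the first kind with two stages. One stage estimates the residual disturbance. The other integrates this estimate through the inverse of an identified plant response. Their convergence theorem assumes persistent excitation and conditions on the stability, magnitude and phase of the identified model, and it leaves a fixed fraction of the disturbance. They note that the phase condition is hard to check.

We ask whether this two-stage structure needs a plant model at all, and show that it does not. The inverse model, which is a scaled rotation, can be replaced by a *reflection* whose gain oscillates on a fixed schedule. The results are as follows.

1. One linear controller achieves exact asymptotic cancellation for all stable, strictly proper plants that satisfy the usual rank condition. This includes multivariable and non-minimum phase plants. Its mean-square rate in noise is arbitrarily close to $1/k$, and is $1/k$ if gain bounds are known (Theorem 1).
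2. Given bounds on the gain and slope of the response, constant step sizes give finite noise gain and a transient whose worst-case order in the plant delay and frequency spacing is optimal (Theorem 2).
3. No linear controller attains the rate $1/k$ without gain bounds (Theorem 3). No gain schedule makes the usual one-stage law converge in noise for all plants (Theorem 4).

Several ingredients are borrowed. Linear periodic controllers are known to handle finite families of plants [10] and compact families of minimum phase plants [11]. In iterative learning control, time-reversed trials apply the adjoint of an unknown plant [12], and random sign matrices supply the transposition needed with several channels [13]. Our conjugation and identity (3) are real-time counterparts of these devices. Stabilization by a zero-mean oscillating coefficient is Kapitza's effect, the basis of vibrational control [14]. Oscillatory nonlinear feedback is used for unknown control directions in [15]. We know of no earlier linear regulator for the whole class in item 1, nor of the sharp rate for such regulators.

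Section II states the problem and Section III gives two lemmas. The controller is derived and analyzed in Section IV. Section V proves the impossibility results, and Section VI concludes.

## II. Problem Statement

The controller is plugged into a loop that is already stable. From the injection point $u\in\mathbb R^\ell$ to the error $e\in\mathbb R^p$, this loop is

$$
s(k+1)=As(k)+Bu(k)+B_ww(k),\qquad e(k)=Cs(k)+r(k)+D_ww(k), \tag{1}
$$

where $w$ is noise. The matrices and the order of (1) are unknown. Initial conditions are deterministic.

The frequencies $0<\omega_1<\dots<\omega_n<\pi$ are known. Indices $g,h$ range over $\{\pm1,\dots,\pm n\}$, with $\omega_{-h}=-\omega_h$ and $z_h=e^{j\omega_h}$. The disturbance is

$$
r(k)=\sum_h r_hz_h^k,\qquad r_{-h}=\bar r_h\in\mathbb C^p, \tag{2}
$$

with unknown coefficients. Its power and frequency spacing are

$$
P:=\sum_h|r_h|^2,\qquad \Delta:=\min_{g\ne h}|z_g-z_h|.
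$$

Let $R(z):=C(zI-A)^{-1}B$ and $R_h:=R(z_h)$. We call the plant *admissible* if $A$ has spectral radius less than one and every $R_h$ has rank $p$. The rank condition says exactly that every disturbance (2) can be cancelled by a sinusoidal input.

Let $s^\circ$ and $e^\circ$ be the state and error of (1) when $u=0$ and $r=0$. With $q$ denoting the forward shift, $e=R(q)u+r+e^\circ$. The objective is to drive the *excess error* $e-e^\circ$ to zero using only measurements of $e$.

## III. Mathematical Preliminaries and Notations

A bar denotes entrywise conjugation, $M^*=\bar M^T$, and $\langle\cdot\rangle$ is the mean over one period in $t$.

Let $S(t)$ be a real $\ell\times p$ matrix whose entries are $\sqrt2\sin t,\sqrt2\sin 2t,\dots,\sqrt2\sin(\ell pt)$, in any order. Let $S_1$ be its zero-mean primitive, and define

$$
K(t):=S(t)+\dot S(t).
$$

The entries of $S$ are orthonormal, and they are orthogonal to those of $S_1$. Hence every $p\times\ell$ matrix $M$ satisfies

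$$
\langle S\bar MS\rangle=M^*,\qquad \langle S_1\bar MS\rangle=0. \tag{3}
$$

Consider the auxiliary system on $\mathbb C^p\times\mathbb C^p$

$$
\dot m=\mu-m,\qquad \dot\mu=\delta MK(t)\bar m. \tag{4}
$$

It is linear over the reals. We write it as $\dot X=\mathcal A(t,\delta)X$, where $X=(m,\mu)$.

**Lemma 1.** *Let $0<\sigma\le\sigma'$. There are $\delta_0\in(0,\min\{1,1/\sigma\}]$ and $\kappa>0$, depending only on $\sigma,\sigma',p,\ell$, with the following property. If*

$$
\sigma^2I\le MM^*\le\sigma'^2I, \tag{5}
$$

*then there are real quadratic forms $V_{t,\delta}$ such that $\kappa^{-1}|X|^2\le V_{t,\delta}(X)\le\kappa|X|^2$ and*

$$
V_{t+\gamma,\delta^+}\big(X+\gamma\mathcal A(t,\delta)X\big)\le\big(1-\sigma^2\delta^2\gamma+\kappa\gamma^2+\kappa|\delta^+-\delta|\big)V_{t,\delta}(X) \tag{6}
$$

*for all $t$, all $\gamma\in(0,1]$ and all $\delta,\delta^+\in(0,\delta_0]$.*

*Proof.* Define real-linear maps $Uv:=MS\bar v$ and $U_1v:=MS_1\bar v$. By (3),

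$$
\langle U^2\rangle=MM^*,\qquad\langle U_1U\rangle=0.
$$

The second equation in (4) is $\dot\mu=\delta(U+\dot U)m$. In the coordinates $\xi:=\mu-\delta Um$ and $y:=m-\xi$, the system becomes

$$
\begin{aligned}
\dot\xi&=\delta U(\xi+2y)-\delta^2U^2(\xi+y),\\
\dot y&=-y-\delta Uy+\delta^2U^2(\xi+y).
\end{aligned}
$$

The function $U^2+U_1U-MM^*$ has zero mean. Let $Q$ be its zero-mean periodic primitive, and set $\eta:=(I-\delta U_1+\delta^2Q)\xi$. For small $\delta$ this change of variables is invertible, and

$$
\begin{aligned}
\dot\eta&=\delta^2(\dot Q-U^2-U_1U)\xi+O(\delta^3)\xi+O(\delta)y\\
&=-\delta^2MM^*\eta+O(\delta^3)\eta+O(\delta)y,\\
\dot y&=-y+O(\delta)y+O(\delta^2)\eta .
\end{aligned}
$$

Take $V:=|\eta|^2+\Lambda|y|^2$. For some $a>0$ depending only on $\sigma',p,\ell$,

$$
\dot V\le-(2\sigma^2-a\delta)\delta^2|\eta|^2-\Lambda(2-a\delta)|y|^2+a\delta(1+\Lambda\delta)|\eta||y|.
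$$

Choose $\Lambda=4a^2/\sigma^2$. Then choose $\delta_0$ so that $\Lambda\delta_0\le1$, $\sigma\delta_0\le1$ and $2a\delta_0\le\min\{1,\sigma^2\}$. The last term is at most $\frac12\sigma^2\delta^2|\eta|^2+\frac12\Lambda|y|^2$. Therefore

$$
\dot V\le-\sigma^2\delta^2|\eta|^2-\Lambda|y|^2\le-\sigma^2\delta^2V.
$$

At $\delta=0$ we have $V=|\mu|^2+\Lambda|m-\mu|^2$. So $V$ is uniformly positive definite after $\delta_0$ is decreased if necessary. Its coefficients are polynomials in $\delta$ and trigonometric polynomials in $t$, and their first two derivatives are bounded uniformly under (5). Taylor's formula now gives (6). ∎

The second lemma limits the interaction between harmonics. Define the stable causal filters and the signals

$$
F_h(z):=\frac{\gamma z_h}{z-(1-\gamma)z_h},\qquad T_h(z):=z_h\frac{R(z)-R_h}{z-z_h},
$$

$$
\rho_h(k):=(1-\gamma)^kz_h^kr_h,\qquad \rho:=\sum_h\rho_h .
$$

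**Lemma 2.** *Suppose that $0<\gamma\le\Delta/4$ and that, on the unit circle,*

$$
\|R(z)\|\le1,\qquad\|R(z)-R(z')\|\le\tau|z-z'|. \tag{7}
$$

*Then, for an absolute constant $c$ and all $|z|=1$,*

$$
\sum_h|F_h|^2\le c,\qquad\sum_{g,h:\,g\ne h}|F_gF_h|^2\le\frac{c\gamma^2}{\Delta^2},\qquad\sum_h\|T_h\|^2\le\tau^2+\frac c{\Delta^2}.
$$

*Moreover, $\sum_{k\ge0}|\rho(k)|^2\le cP/\gamma$.*

*Proof.* Let $z_f$ be a point $z_h$ nearest to $z$. On either side of $z$, the remaining points lie at angular distances of at least $\Delta/2,3\Delta/2,\dots$. Thus

$$
\sum_{h\ne f}|z-z_h|^{-2}=O(\Delta^{-2}). \tag{8}
$$

We have $\gamma\le1/2$ and $|z-(1-\gamma)z_h|^2=\gamma^2+(1-\gamma)|z-z_h|^2$. Hence $|F_h|\le1$ and $\sum_{h\ne f}|F_h|^2=O(\gamma^2/\Delta^2)$. This proves the first bound. It also proves the second, since each pair $g\neq h$ contains an index other than $f$. The third follows from (8), $\|T_f\|\le\tau$ and $\|T_h\|\le2/|z-z_h|$.

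For the last bound, let $a=(1-\gamma)^2$. Summing the Poisson kernel gives

$$
\sum_{k\ge0}|\rho(k)|^2\le\sum_{k\in\mathbb Z}a^{|k|}|r(k)|^2=\sum_{g,h}\frac{(1-a^2)\,r_h^*r_g}{(1-a)^2+a|z_g-z_h|^2}.
$$

The diagonal weights are at most $2/\gamma$. By (8), the other weights in each row sum to $O(\gamma/\Delta^2)=O(1/\gamma)$. Using $2|r_g||r_h|\le|r_g|^2+|r_h|^2$ completes the proof. ∎

## IV. Linear Control Synthesis

### A. Error Dynamics

We use the feedforward signal

$$
u(k)=\sum_hx_h(k)z_h^k,\qquad x_{-h}=\bar x_h\in\mathbb C^\ell. \tag{9}
$$

The *residual* $\mu_h:=R_hx_h+r_h$ plays the part of the vector $\theta_M$ in [1]. Define

$$
v_h(k):=x_h(k+1)-x_h(k),\qquad\Pi_h:=(z_hI-A)^{-1}B,
$$

and let $\zeta(k):=s(k)-\sum_h\Pi_hx_h(k)z_h^k$. Since $A\Pi_h+B=z_h\Pi_h$, the plant equations become

$$
\begin{aligned}
\zeta(k+1)&=A\zeta(k)+B_ww(k)-\sum_hz_h^{k+1}\Pi_hv_h(k),\\
e(k)&=\sum_h\mu_h(k)z_h^k+C\zeta(k)+D_ww(k).
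\end{aligned} \tag{10}
$$

### B. Parameter Update Algorithm

Let $m_h$, with $m_{-h}=\bar m_h$, denote the estimate of $\mu_h$. The controller consists of (9) and

$$
\begin{aligned}
m_h(k+1)&=(1-\gamma_k)m_h(k)+\gamma_kz_h^{-k}e(k),\\
x_h(k+1)&=x_h(k)+\gamma_k\delta_kK(t_k)\,\overline{m_h(k)},
\end{aligned} \tag{11}
$$

where $t_k:=\gamma_0+\dots+\gamma_{k-1}$. The positive sequences $\gamma_k$ and $\delta_k$ are fixed in advance, so the controller is linear. It has $2n(p+\ell)$ real states.

For $p=\ell=1$, let $\phi(k):=[\sin\omega_1k,\cos\omega_1k,\dots,\sin\omega_nk,\cos\omega_nk]^T$ be the regressor of [1]. The controller is then $u=\hat\theta_D^T\phi$, with

$$
\begin{aligned}
\hat\theta_M(k+1)&=(1-\gamma_k)\hat\theta_M(k)+2\gamma_k\phi(k)e(k),\\
\hat\theta_D(k+1)&=\hat\theta_D(k)+2\gamma_k\delta_k\sin(t_k+\tfrac\pi4)\operatorname{diag}(-1,1,\dots,-1,1)\,\hat\theta_M(k).
\end{aligned}
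$$

**Remark 1.** The gain $K$ has zero mean, so one pass around the loop only produces a ripple proportional to the residual. On the second pass, the ripple is conjugated again and demodulated. The two plant phases cancel, leaving the drift $-\delta^2R_hR_h^*$ found in Lemma 1.

Conjugation is essential in (4). Suppose that $p=\ell=1$, that $\bar m$ is replaced by $m$, and that $K$ is any continuous complex gain. Then $\mu(t)$ is an entire function of $M$, equal to $\mu(0)$ at $M=0$. By the maximum principle, for every $t$ and every value of $|M|$, some phase gives $|\mu(t)|\ge|\mu(0)|$.

### C. Vanishing Step Sizes

**Theorem 1.** *Let $w$ have zero mean, be uncorrelated in time, and satisfy $\sup_k\mathbb E|w(k)|^2<\infty$. Apply (9) and (11) to (1) and (2).*

*(a) Let $\lambda_0\ge1$, $\lambda_k\to\infty$ and $0\le\lambda_{k+1}-\lambda_k\le1/(k+1)$. Choose*

$$
\gamma_k=\frac{\lambda_k^{3/5}}{k+1},\qquad\delta_k=\lambda_k^{-1/5}.
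$$

*Then $\mathbb E|e(k)-e^\circ(k)|^2=O(\lambda_k/k)$ for every admissible plant.*

*(b) Given $\sigma$ and $\sigma'$, choose $\delta_k=\delta_0$ and $\gamma_k=g_0/(k+g_0)$, where $g_0>4/(\sigma\delta_0)^2$. Then $\mathbb E|e(k)-e^\circ(k)|^2=O(1/k)$ for every admissible plant whose matrices $R_h$ satisfy (5).*

*In both cases, each $x_h(k)$ converges almost surely to a solution of $R_hx_h+r_h=0$. The implied constants may depend on the plant, the disturbance, the noise bound and the initial conditions.*

*Proof.* Fix the plant. In case (a), choose any $\sigma,\sigma'$ for which all $R_h$ satisfy (5). These numbers enter only the analysis. Both schedules have $\delta_k\le\delta_0$ eventually. Since $\lambda_k=O(\log k)$, both also satisfy

$$
\sum_k\gamma_k^2<\infty,\qquad\gamma_{k+1}-\gamma_k=O(\gamma_k^2),\qquad\gamma_k^2+|\delta_{k+1}-\delta_k|=o(\gamma_k\delta_k^2). \tag{12}
$$

Let $X$ collect the pairs $(m_h,\mu_h)$. Let $\mathcal A_k$ and $V_k$ be the direct sums over $h$ of $\mathcal A(t_k,\delta_k)$ and $V_{t_k,\delta_k}$, with $M=R_h$. An $O(\cdot)$ in front of a vector denotes a deterministic real-linear map of that size.

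*Step 1: removing the fast terms.* By (10) and (11),

$$
m_h(k+1)=m_h+\gamma_k(\mu_h-m_h)+\gamma_kH_h+O(\gamma_k)w,
$$

where

$$
H_h(k):=\sum_{g\ne h}(z_g/z_h)^k\mu_g(k)+z_h^{-k}C\zeta(k).
$$

Define

$$
\Gamma_h(k):=\sum_{g\ne h}\frac{(z_g/z_h)^k}{1-z_g/z_h}\mu_g(k)+z_h^{-k}C(I-A/z_h)^{-1}\zeta(k).
$$

Since $v_g=O(\gamma_k)X$, equation (10) gives

$$
\Gamma_h(k+1)-\Gamma_h(k)=-H_h(k)+O(\gamma_k)X+O(1)w.
$$

Let $\tilde X$ collect the pairs $(m_h+\gamma_k\Gamma_h,\mu_h)$. Then $X=O(1)\tilde X+O(\gamma_k)\zeta$. The terms $H_h$ cancel, and (12) yields

$$
\begin{aligned}
\tilde X(k+1)&=(I+\gamma_k\mathcal A_k)\tilde X+O(\gamma_k^2)\tilde X+O(\gamma_k^2)\zeta+O(\gamma_k)w,\\
\zeta(k+1)&=\big(A+O(\gamma_k^2)\big)\zeta+O(\gamma_k)\tilde X+O(1)w.
\end{aligned}
$$

*Step 2: second moments.* Choose a Euclidean norm $|\cdot|_A$ in which $A$ is a strict contraction. Set

$$
a_k:=\mathbb EV_k(\tilde X(k)),\qquad b_k:=\mathbb E|\zeta(k)|_A^2,\qquad \alpha_k:=\tfrac12\sigma^2\gamma_k\delta_k^2.
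$$

The state at time $k$ is affine in $w(0),\dots,w(k-1)$, so its cross moments with $w(k)$ vanish. By (6) and (12), there are $c>0$ and $\vartheta\in(0,1)$ such that, for all large $k$,

$$
a_{k+1}\le(1-\alpha_k)a_k+c\gamma_k^2(1+b_k),\qquad b_{k+1}\le\vartheta b_k+c\gamma_k^2a_k+c .
$$

The quantity $\max\{a_k,b_k,1,c/(1-\vartheta)\}$ grows by at most the factor $1+2c\gamma_k^2$ at each step. It is therefore bounded. Writing $\varepsilon_k:=\gamma_k/\delta_k^2$, we obtain, for some $c'$,

$$
a_{k+1}\le(1-\alpha_k)a_k+c'\alpha_k\varepsilon_k .
$$

For both schedules and large $k$,

$$
\frac{\varepsilon_{k+1}}{\varepsilon_k}\ge1-\frac1{k+1}\ge1-\frac{\alpha_k}2.
$$

A bound $a_k\le c''\varepsilon_k$ with $c''\ge2c'$ thus propagates from $k$ to $k+1$. It follows that $\mathbb E|X(k)|^2=O(\varepsilon_k)$. Here $\varepsilon_k=\lambda_k/(k+1)$ in case (a), and $\varepsilon_k$ has order $1/k$ in case (b).

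*Step 3: error and parameters.* By (10),

$$
e-e^\circ=\sum_h\mu_hz_h^k+C(\zeta-s^\circ).
$$

The sequence $\zeta-s^\circ$ obeys a stable recursion whose input has root mean square $O(\gamma_k\sqrt{\varepsilon_k})=O(1/k)$. Its mean square is therefore $O(k^{-2})$, which proves both rates.

Finally, $\sum_k\gamma_k\sqrt{\varepsilon_k}<\infty$ implies $\sum_k\mathbb E|v_h(k)|<\infty$. Hence $x_h$ and $\mu_h$ converge almost surely. The limit of $\mu_h$ is zero because $\mathbb E|\mu_h|^2\to0$. ∎

**Remark 2.** Every sequence tending to infinity eventually dominates some $\lambda_k$ allowed in (a). The rate can therefore be brought arbitrarily close to $1/k$. This is the Cramér–Rao order for estimating $r_h$ in white Gaussian noise when the plant is known. Part (a) requires no excitation, no model order, no projection of estimates and no phase condition.

### D. Constant Step Sizes

Theorem 1 does not bound the transient uniformly. The next result does, and it allows arbitrary noise. The constant $\tau$ in (7) measures delay, and equals $d$ for $R(z)=z^{-d}$.

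**Theorem 2.** *For each $\sigma\in(0,1]$ there are $\delta,c_0,c_1>0$, depending only on $\sigma,p,\ell$, with the following property. Start (11) from zero, with $\delta_k=\delta$ and*

$$
\gamma_k=\gamma\le\frac{c_0}{\tau+\Delta^{-1}}.
$$

*Then, for every admissible plant satisfying (7) and $R_hR_h^*\ge\sigma^2I$ for all $h$, every sequence $e^\circ$ and every $N$,*

$$
\sum_{k=0}^N|e(k)|^2\le c_1\left(\frac P\gamma+\sum_{k=0}^N|e^\circ(k)|^2\right). \tag{13}
$$

*Proof.* Take $\delta=\delta_0$ from Lemma 1 with $\sigma'=1$. Since $\gamma\le c_0\Delta\le2c_0$, a small $c_0$ ensures that $\gamma\le\Delta/4$ and $\kappa\gamma\le\sigma^2\delta^2/2$.

For signals, $\|\cdot\|$ denotes the $\ell^2$ norm over $0\le k\le N$, and also over $h$ for indexed families. The symbol $\lesssim$ hides constants that depend only on $\sigma,p,\ell$. Write $\hat f_h(k):=z_h^kf_h(k)$ and $J:=\sqrt{P/\gamma}+\|e^\circ\|$.

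Put $\nu_h:=\mu_h+R_hv_h/\gamma$. Then $\mu_h(k+1)=(1-\gamma)\mu_h(k)+\gamma\nu_h(k)$ and $\mu_h(0)=r_h$. Consequently,

$$
\hat\mu_h=F_h\hat\nu_h+\rho_h,\qquad\|v\|\lesssim\gamma\|m\|,\qquad\|\nu\|\lesssim\|m\|+\|\mu\|. \tag{14}
$$

We also have $\hat m_h=F_he$ and $\hat x_h=\frac{z_h}{q-z_h}\hat v_h$. The latter gives $R\hat x_h=R_h\hat x_h+T_h\hat v_h$, and hence

$$
e=\sum_gF_g\hat\nu_g+\sum_gT_g\hat v_g+\rho+e^\circ. \tag{15}
$$

Let $m_h^0$ be the estimate that would result from measuring $\mu_h$ directly:

$$
m_h^0(k+1)=(1-\gamma)m_h^0(k)+\gamma\mu_h(k),\qquad m_h^0(0)=0.
$$

The difference $d_h:=m_h-m_h^0$ satisfies $\hat d_h=F_h(e-\hat\mu_h)$. By (14) and (15),

$$
\hat d_h=\sum_{g\ne h}F_hF_g\hat\nu_g+F_h\Big(\sum_gT_g\hat v_g+\rho+e^\circ\Big)-F_h\rho_h .
$$

All these filters are causal and stable, so their frequency-domain bounds apply on finite horizons. Lemma 2, (14) and $\sum_h\|\rho_h\|^2\le P/\gamma$ give

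$$
\|d\|\lesssim\gamma(\tau+\Delta^{-1})\big(\|m\|+\|\mu\|\big)+J. \tag{16}
$$

Next, let $X^0$ collect the pairs $(m_h^0,\mu_h)$. Their equations are exactly

$$
X^0(k+1)=(I+\gamma\mathcal A_k)X^0(k)+\big(0,\ \gamma\delta R_hK(t_k)\bar d_h(k)\big)_h .
$$

By (6), $W_k:=V_k(X^0(k))^{1/2}$ satisfies

$$
W_{k+1}\le(1-\sigma^2\delta^2\gamma/4)W_k+c\gamma|d(k)|,\qquad W_0\lesssim\sqrt P,
$$

where $c$ depends only on $\sigma,p,\ell$. Young's convolution inequality gives $\|X^0\|\lesssim\sqrt{P/\gamma}+\|d\|$. Combining this with $m=m^0+d$ and (16), we find

$$
\|m\|+\|\mu\|\lesssim c_0\big(\|m\|+\|\mu\|\big)+J.
$$

The hidden constant does not depend on $c_0$. For small $c_0$, the first term on the right can be absorbed, so $\|m\|+\|\mu\|\lesssim J$. Applying Lemma 2 and (14) to (15) gives $\|e\|\lesssim J$. ∎

**Remark 3.** With the largest permitted $\gamma$, the noise-free error energy is $O((\tau+\Delta^{-1})P)$. No controller improves this order in the worst case, even if it knows the plant.

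To see this, take $R(z)=z^{-\tau}$ with integer $\tau\ge1$, $\omega_h=2\pi h/(2n+1)$, $r_h=1$ and $e^\circ=0$. Then $P=2n$ and $\Delta^{-1}\le n$, and $r(k)=2n$ whenever $2n+1$ divides $k$. Every input starting at time zero leaves $e(k)=r(k)$ for $k<\tau$. Thus

$$
\sum_k|e(k)|^2\ge4n^2\left\lceil\frac\tau{2n+1}\right\rceil\ge\Big(n+\frac\tau3\Big)P\ge\frac13(\tau+\Delta^{-1})P .
$$

For fixed $\sigma$, ignorance of all $n$ phases therefore costs only a constant factor in this worst case.

**Remark 4.** The constants in Theorem 2 have not been optimized, and they deteriorate as $\sigma\to0$. Both theorems allow $\ell>p$, which covers the multi-input plants that [1] leaves for future work. In that case Theorem 2 does not bound the component of $x_h$ in $\ker R_h$ under persistent noise. Theorem 1 gives convergence of the whole vector.

## V. Limitations of Linear Control

### A. The Factor $\lambda_k$ Cannot Be Removed

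A stochastic approximation step of size $c/k$ loses the rate $1/k$ when the plant gain is too small [16]. The next theorem shows that no linear controller avoids this loss, whatever its order or time dependence. This holds even if the plant is known up to a positive factor.

**Theorem 3.** *Fix an admissible $R$ and a nonzero disturbance (2). Consider the plants $e=bR(q)u+r+w$, started at rest, where $w$ is zero-mean white noise with identity covariance. For every controller $u(k)=\sum_{i\le k}C_{ki}e(i)$ with deterministic coefficients, there is $b\in(0,1]$ such that*

$$
\limsup_{N\to\infty}\frac1{\log N}\sum_{k<N}\mathbb E|e(k)-w(k)|^2=\infty .
$$

*In particular, the mean-square excess error of that plant is not $O(1/k)$.*

*Proof.* We use Carleman's inequality: every strictly lower triangular complex matrix $Y$ satisfies

$$
\|(I+Y)^{-1}\|^2\le\exp\big(1+\|Y\|_F^2\big), \tag{17}
$$

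where $\|\cdot\|_F$ is the Frobenius norm. Indeed, the singular values $s_i$ of $I+Y$ obey $\prod s_i=1$ and $\sum(s_i^2-1)=\|Y\|_F^2$. The nonnegative numbers $s_i^2-1-\log s_i^2$ therefore sum to $\|Y\|_F^2$. Keeping only the term of the smallest singular value gives (17).

Stack the signals over $0\le k<N$. The loop equation is $e=bLe+r+w$, where $L$ is strictly lower triangular and independent of $b$. With $G_b:=(I-bL)^{-1}$, the sum in the theorem equals

$$
|G_br|^2+\|G_b-I\|_F^2 .
$$

Suppose that this is $O(\log N)$ for each $b\in(0,1]$, with a constant that may depend on $b$. Then $Y:=G_1-I=G_1L$ satisfies $\|Y\|_F^2=O(\log N)$. For every complex $b$ we have $I-bL=(I-L)(I+(1-b)Y)$, so

$$
G_b=\big(I+(1-b)Y\big)^{-1}(I+Y).
$$

By (17), there is $c$ such that $\|G_b\|\le N^c$ for all $|b|\le1$ and $N\ge2$.

The stacked disturbance satisfies $|r|^2/N\to P>0$. For large $N$, define

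$$
f_N(b):=\frac1{\log N}\log\frac{|r^TG_br|}{|r|^2}.
$$

This function is subharmonic, because $G_b$ is a polynomial in $b$. It vanishes at $b=0$ and is at most $c$ on the closed unit disc. Our supposition and the Cauchy–Schwarz inequality give $\limsup_Nf_N(b)\le-\frac12$ for each $b\in(0,1]$.

Let $\varpi$ be harmonic measure at $0$ for the unit disc slit along $[\epsilon,1]$. The slit has measure $\chi_\epsilon=\frac2\pi\arcsin\frac{1-\epsilon}{1+\epsilon}$ [17]. Subharmonicity gives $0=f_N(0)\le\int f_N\,d\varpi$. Fatou's lemma, applied to $c-f_N$, then yields

$$
0\le-\tfrac12\chi_\epsilon+c(1-\chi_\epsilon).
$$

Since $\chi_\epsilon\to1$ as $\epsilon\to0$, this is a contradiction. ∎

### B. The Residual Estimator Cannot Be Removed

Conventional adaptive feedforward control integrates the error directly. For $p=\ell=1$, consider

$$
u(k)=\theta(k)^T\phi(k),\qquad\theta(k+1)=\theta(k)+\psi(k)e(k+1),\qquad\theta(0)=0. \tag{18}
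$$

We allow any deterministic sequence $\psi(k)\in\mathbb R^{2n}$. It may contain reflections, oscillations and vanishing gains.

**Theorem 4.** *Consider the two plants $e(k+1)=\pm u(k)+\theta_R^T\phi(k)+w(k+1)$, where $w$ is zero-mean white noise of unit variance. No law (18) makes $\theta(k)$ converge in mean square to the cancelling value $\mp\theta_R$ for both plants and all $\theta_R$.*

*Proof.* Suppose that such a law exists. The parameter errors $\tilde\theta_\pm:=\theta\pm\theta_R$ satisfy

$$
\tilde\theta_\pm(k+1)=(I\pm\psi\phi^T)\tilde\theta_\pm(k)+\psi w(k+1).
$$

Take $\theta_R$ random and independent of $w$, with zero mean and identity covariance. By linearity, the covariances $\Sigma_\pm(k)$ of $\tilde\theta_\pm(k)$ tend to zero. They start at $I$ and obey

$$
\Sigma_\pm(k+1)=(I\pm\psi\phi^T)\Sigma_\pm(k)(I\pm\psi\phi^T)^T+\psi\psi^T .
$$

Put $a:=\phi^T\psi$. Since $(I\pm\psi\phi^T)\psi=(1\pm a)\psi$, the matrix determinant lemma gives

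$$
\det\Sigma_\pm(k+1)=\big[(1\pm a)^2+\psi^T\Sigma_\pm(k)^{-1}\psi\big]\det\Sigma_\pm(k).
$$

The case $1\pm a=0$ follows by continuity, and in that case $\psi\ne0$. The bracket is thus always positive, so both covariances remain invertible.

Since $|\phi|^2=n$, eventually $\phi^T\Sigma_\pm\phi\le1$. The Cauchy–Schwarz inequality then gives $\psi^T\Sigma_\pm^{-1}\psi\ge a^2$. From that time on, each step multiplies $\det\Sigma_+\det\Sigma_-$ by at least

$$
\big[(1+a)^2+a^2\big]\big[(1-a)^2+a^2\big]=1+4a^4\ge1 .
$$

This positive product cannot tend to zero, which is a contradiction. ∎

## VI. Conclusion

The two-stage structure of [1] can reject periodic disturbances without identifying the plant. Replacing the inverse model by an oscillating reflection gives one linear controller for all stable, strictly proper plants with full row rank at the known frequencies. Mean-square rates arbitrarily close to $1/k$ are attainable on this class, and no linear controller attains $1/k$ on all of it. With known bounds on the gain and slope of the response, the transient has the optimal worst-case order in delay and frequency spacing.

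The results are analytical, and no simulation or hardware test is reported. The best dependence of (13) on $\sigma$, and the behavior of the controller on time-varying plants, remain open.

## References

[1] B. Shahsavari, J. Pan and R. Horowitz, "Adaptive rejection of periodic disturbances acting on linear systems with unknown dynamics," arXiv:1603.05361, 2016.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] M. Bodson, A. Sacks and P. Khosla, "Harmonic generation in adaptive feedforward cancellation schemes," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[4] R. Marino and P. Tomei, "Output regulation for unknown stable linear systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] J. Chandrasekar, L. Liu, D. Patt, P. P. Friedmann and D. S. Bernstein, "Adaptive harmonic steady-state control for disturbance rejection," *IEEE Trans. Control Syst. Technol.*, vol. 14, 2006.

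[6] S. Pigg and M. Bodson, "Adaptive algorithms for the rejection of sinusoidal disturbances acting on unknown plants," *IEEE Trans. Control Syst. Technol.*, vol. 18, 2010.

[7] M. Kamaldar and J. B. Hoagg, "Multivariable adaptive harmonic steady-state control for rejection of sinusoidal disturbances acting on an unknown system," *Proc. American Control Conf.*, 2016; arXiv:1608.02508.

[8] Y. Wang, G. Pin, A. Serrani and T. Parisini, "Removing SPR-like conditions in adaptive feedforward control of uncertain systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[9] D. E. Miller and E. J. Davison, "The self-tuning robust servomechanism problem," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[10] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[11] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, 2003.

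[12] Y. Ye and D. Wang, "Zero phase learning control using reversed time input runs," *J. Dyn. Syst. Meas. Control*, vol. 127, 2005.

[13] L. Aarnoudse and T. Oomen, "Model-free learning for massive MIMO systems: Stochastic approximation adjoint iterative learning control," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[14] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[15] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[16] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, 1954.

[17] J. B. Garnett and D. E. Marshall, *Harmonic Measure*, Ch. III. Cambridge University Press, 2005.
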